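\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}^{(h,C,M)}}
\newcommand{\cE}{\mathcal{E}}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Distributional regression with the CRPS: an elementary proof of the optimal minimax rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic forecasts of a real quantity are commonly ranked with the Continuous Ranked Probability Score (CRPS). Pic, Dombry, Naveau and Taillardat showed that the minimax excess risk for this score is of order $n^{-2h/(2h+d)}$ when the conditional distribution has bounded dispersion and is $h$-H\"older in $d$ covariates. Their lower bound is imported from point regression. We give a short proof of their theorem that relies on no outside result. For the lower bound, the response is zero except on rare occasions, so that two different models produce exactly the same sample with probability at least one half. A union bound then does the work of the usual testing inequalities. For the upper bound, one fixed observation is added to every cell of a partition and the risk is bounded by counting cells. Both bounds are explicit and non-asymptotic.
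\end{abstract}

\end{frontmatter}

\section{Introduction}

A weather forecast is often issued as a probability distribution, learned from past pairs of model outputs and observations. This task is an instance of distributional regression, and its success is usually measured with the Continuous Ranked Probability Score \citep[CRPS;][]{Matheson_1976,Gneiting_2007}. \citet{Pic_2023} determined how fast the excess risk can decrease with the sample size. Under H\"older regularity, the optimal rate is the one known for point regression since \citet{Stone_1982}.

Their proof draws on point regression for both bounds. The upper bound valid in every dimension comes from a kernel estimator. It uses an inverse moment of the binomial distribution, a covering inequality and a separate estimate for empty neighborhoods. The lower bound passes through two lemmas that reduce the question to binary regression, and then quotes Problem~3.3 of \citet{Gyorfi_2002}, which contains the main difficulty. The standard way to solve that problem is to build a family of bump functions and to bound the error of every test between neighboring members. Later results for related losses use the same reduction \citep{Dombry_2023}, the testing scheme of \citet{Tsybakov_2009} as in \citet{Kunkel_2026}, or Hellinger bounds on a hypercube \citep{Park_2026}.

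The purpose of this note is to prove the full theorem without these tools. The main observation is that the class of \citet{Pic_2023} restricts the dispersion of the response but not its range. It therefore contains models in which the response is rarely nonzero and carries information only through its sign. Where no nonzero response has been seen, the sign is simply absent from the data. It turns out that this effect alone accounts for the optimal rate.

The ingredients have earlier sources. Coupling rare large values of opposite signs is a device used for heavy-tailed mean estimation by \citet[Theorem~3.1]{Devroye_2016}. The closest construction that we know is in \citet[Theorem~3]{Tajdini_2026}, who hide the signs of linear regression coefficients behind rare responses. Averaging over pairs of labelings that differ at one point is the argument of the no-free-lunch theorem \citep[Section~5.1]{Shalev_2014}, and it also underlies Assouad's lemma. Applied to cells that contain no observation at all, it yields only the noiseless rate $n^{-2h/d}$ \citep[see, e.g.,][Appendix~C.2]{Peng_2026}. On the upper side, partitioning estimators \citep[Chapter~4]{Gyorfi_2002} and the exchange of the test point with a training point \citep[e.g.,][]{Haussler_1994} are classical. Our contribution is the combination of these ideas into a short proof for the CRPS.

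Section~\ref{section:prelim} sets the notation and defines the predictor. Section~\ref{section:main} states the theorem and derives it from two non-asymptotic bounds. Section~\ref{section:conclusion} discusses the scope of the argument. The two bounds are proved in the Appendix.

\section{Preliminaries}\label{section:prelim}

\subsection{Distributional regression framework}

Let $(X,Y)\in\bbR^d\times\bbR$ have distribution $P$, and write $F^\ast_x(z)=P(Y\leq z\mid X=x)$. The training sample $D_n=(X_i,Y_i)_{1\leq i\leq n}$ has distribution $P^n$ and is independent of $(X,Y)$. A predictor $\hat F_n$ is a measurable rule that maps $D_n$ and a point $x$ to a distribution function $\hat F_{n,x}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^2}$ for the norm of $L^2(\bbR)$.

\subsection{CRPS and excess risk}

The score of a distribution function $F$ at an outcome $y$, and the risk of a family $(F_x)$ of distribution functions, are
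\[
\mathrm{CRPS}(F,y)=\int_\bbR (F(z)-\mathds{1}_{y\leq z})^2\,\rmd z,
\qquad R_P(F)=\bbE[\mathrm{CRPS}(F_X,Y)].
\]
Given $X$, the variable $\mathds{1}_{Y\leq z}$ is Bernoulli with mean $F^\ast_X(z)$. Hence, for all $a\in\bbR$,
\[
\bbE\big[(a-\mathds{1}_{Y\leq z})^2\mid X\big]=(a-F_X^\ast(z))^2+F_X^\ast(z)(1-F_X^\ast(z)).
\]
The last term integrates to $R_P(F^\ast)$, which is finite for all the distributions considered below. The excess risk is therefore
\begin{equation}\label{eq:excess}
\cE_P(\hat F_n):=\bbE[R_P(\hat F_n)]-R_P(F^\ast)=\bbE\big[\|\hat F_{n,X}-F^\ast_X\|_{L^2}^2\big].
\end{equation}

\subsection{Optimal minimax rates of convergence}

The minimax risk on a class $\mathcal{D}$ of distributions is
\[
\cE_n(\mathcal{D})=\inf_{\hat F_n}\sup_{P\in\mathcal{D}}\cE_P(\hat F_n),
\]
where $\hat F_n$ ranges over all predictors.

\begin{definition}
A positive sequence $(a_n)$ is an optimal minimax rate of convergence on $\mathcal{D}$ when
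\[
0<\liminf_{n\to\infty}\frac{\cE_n(\mathcal{D})}{a_n}\leq\limsup_{n\to\infty}\frac{\cE_n(\mathcal{D})}{a_n}<\infty.
\]
\end{definition}

\subsection{A partitioning predictor}

For an integer $m\geq1$, partition $[0,1]^d$ into $m^d$ cubes of side $1/m$, called cells. Let $Q(x)$ be the cell containing $x$, and set
\begin{equation}\label{eq:predictor}
\hat F_{n,x}(z)=\frac{1}{|I(x)|}\sum_{i\in I(x)}\mathds{1}_{Y_i\leq z},
\qquad I(x)=\{1\}\cup\{i\geq2: X_i\in Q(x)\}.
\end{equation}
The first observation is used in every cell, in the spirit of add-one smoothing. As a result, empty cells need no special treatment.

\section{Main results}\label{section:main}

\subsection{Optimal minimax rate of convergence}

The class and the theorem below are Definition~2 and Theorem~1 of \citet{Pic_2023}.

\begin{definition}\label{def:class}
Given $h\in(0,1]$ and $C,M>0$, a distribution $P$ belongs to $\cD$ if, for some version of $F^\ast$,
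\begin{enumerate}
\item[i)] $X\in[0,1]^d$ almost surely;
\item[ii)] $\int_\bbR F^\ast_x(z)(1-F^\ast_x(z))\,\rmd z\leq M$ for every $x\in[0,1]^d$;
\item[iii)] $\|F^\ast_x-F^\ast_{x'}\|_{L^2}\leq C\|x-x'\|^h$ for every $x,x'\in[0,1]^d$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:optimal}
For all $d\geq1$, $h\in(0,1]$ and $C,M>0$, the optimal minimax rate of convergence on $\cD$ is $a_n=n^{-\frac{2h}{2h+d}}$.
\end{theorem}

We bound the minimax risk from above and from below in terms of $m$, and then use the same value of $m$ in the two bounds.

\subsection{Upper bound for the partitioning model}

\begin{proposition}\label{pp:upper}
For all $n,m\geq1$ and $P\in\cD$, the predictor~\eqref{eq:predictor} satisfies
\[
\cE_P(\hat F_n)\leq C^2d^h\,m^{-2h}+(M+C^2d^h)\,\frac{m^d}{n}.
\]
\end{proposition}

\subsection{Lower minimax rate of convergence}

\begin{proposition}\label{pp:lower}
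For all $n,m\geq1$ such that $m^d\leq 2n$ and $Mm^{2h+d}\leq C^2n$,
\[
\cE_n(\cD)\geq\frac{M}{8}\,\frac{m^d}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Take $m=\lfloor (C^2n/M)^{1/(2h+d)}\rfloor$. As $n\to\infty$, both $Mm^d/n$ and $C^2m^{-2h}$ are equivalent to $\kappa a_n$, where $\kappa=C^{\frac{2d}{2h+d}}M^{\frac{2h}{2h+d}}$. In particular, $1\leq m^d\leq2n$ for large $n$, so both propositions apply. They give
\[
\frac{\kappa}{8}-o(1)\leq\frac{\cE_n(\cD)}{a_n}\leq\kappa\Big(1+d^h+\frac{C^2d^h}{M}\Big)+o(1).\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}\label{section:conclusion}

The optimal rate on $\cD$ follows from two elementary facts. For the upper bound, $n$ points occupy at most $m^d$ cells. For the lower bound, $n$ events of probability $1/(2n)$ all fail with probability at least $1/2$. No reduction to point regression is needed, and no likelihood ratio or information divergence is computed. The lower bound also comes with the explicit constant $\kappa/8$.

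The simplification uses the fact that Definition~\ref{def:class} puts no common bound on $|Y|$. Each distribution in our lower bound has a bounded response, but the bound grows with $n$. The argument therefore does not recover Proposition~3 of \citet{Pic_2023}, which concerns the subclass of responses with two fixed values. We also do not revisit their nearest neighbor bound. Theorem~\ref{th:optimal} requires neither result. Our other choices are made for brevity: Remarks~\ref{rk:kernel} and~\ref{rk:uniform}, which are not used in the proof, show that the same arguments cover the kernel estimator and covariates that are uniform on the cube.

\appendix

\section{Proof of Proposition~\ref{pp:upper}}

\begin{proof}
Write $I=I(X)$ and $K=|I|$. Given $X,X_1,\dots,X_n$, the indicators $\mathds{1}_{Y_i\leq z}$ are independent with means $F^\ast_{X_i}(z)$. Adding squared bias and variance, and integrating in $z$, we get
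\begin{align}
&\bbE\big[\|\hat F_{n,X}-F^\ast_X\|_{L^2}^2\mid X,X_1,\dots,X_n\big]\nonumber\\
&\qquad=\Big\|\frac1K\sum_{i\in I}(F^\ast_{X_i}-F^\ast_X)\Big\|_{L^2}^2
+\frac1{K^2}\sum_{i\in I}\int_\bbR F^\ast_{X_i}(z)(1-F^\ast_{X_i}(z))\,\rmd z\nonumber\\
&\qquad\leq\frac{C^2}{K}\sum_{i\in I}\|X_i-X\|^{2h}+\frac MK\label{eq:biasvar}\\
&\qquad\leq C^2d^hm^{-2h}+\frac{M+C^2d^h}{K}.\nonumber
\end{align}
The first inequality uses convexity and conditions \textit{ii)} and \textit{iii)}. The second holds because $\|X_1-X\|\leq\sqrt d$, while $\|X_i-X\|\leq\sqrt d/m$ for the other $i\in I$.

It remains to show that $\bbE[1/K]\leq m^d/n$. Give each of the $n$ points $X,X_2,\dots,X_n$ the weight $1/k$, where $k$ is the number of these points lying in its cell. The weight of $X$ is $1/K$. The points are i.i.d., so all $n$ weights have the same expectation. Each occupied cell carries total weight one, and thus $n\,\bbE[1/K]\leq m^d$.
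\end{proof}

\begin{remark}\label{rk:kernel}
With bandwidth $\sqrt d/m$, the kernel predictor of \citet{Pic_2023} averages over the $N$ observations such that $\|X_i-X\|\leq\sqrt d/m$, or over the whole sample if $N=0$. Inequality~\eqref{eq:biasvar} applies to this index set and its cardinality. Keep $K=|I(X)|$, so that $K\leq N+1$. If $N\geq1$, the conditional error is at most $C^2d^hm^{-2h}+2M/K$. If $N=0$, it is at most $C^2d^h+M$, and $K=1$. Proposition~\ref{pp:upper} thus holds for this predictor with $2M$ in place of $M$.
\end{remark}

\section{Proof of Proposition~\ref{pp:lower}}

\begin{proof}
Set $p=m^d/(2n)\in(0,1]$ and $L=M/p$. Let $G$ be the set of the $m^d$ centers of the cells.

\smallskip
\noindent\textit{The models.} For $S\subset G$ and $x\in[0,1]^d$, put
\[
u_S(x)=\min\{1,\,m\operatorname{dist}(x,S)\},
\]
with $u_\emptyset=1$. This function equals $0$ on $S$ and $1$ on $G\setminus S$. Let $F^S_x$ be the distribution function of
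\[
p\,u_S(x)\,\delta_{-L}+(1-p)\,\delta_0+p\,(1-u_S(x))\,\delta_L .
\]
Under $P_S$, let $X$ be uniform on $G$ and let $Y$ given $X=x$ follow $F^S_x$.

We check that $P_S\in\cD$. Condition \textit{i)} is clear. We have $F^S_x=p\,u_S(x)$ on $[-L,0)$ and $1-F^S_x=p\,(1-u_S(x))$ on $[0,L)$. Hence $\int_\bbR F_x^S(1-F_x^S)\,\rmd z\leq Lp=M$, which is \textit{ii)}. The same formulas give, for all $S,S'\subset G$ and $x,x'\in[0,1]^d$,
\begin{equation}\label{eq:distance}
\|F^S_x-F^{S'}_{x'}\|_{L^2}^2=2Mp\,\big(u_S(x)-u_{S'}(x')\big)^2 .
\end{equation}
Condition \textit{iii)} follows, because
\[
|u_S(x)-u_S(x')|\leq\min\{1,m\|x-x'\|\}\leq m^h\|x-x'\|^h
\]
and $2Mp\,m^{2h}=Mm^{2h+d}/n\leq C^2$.

\smallskip
\noindent\textit{Changing one sign.} Draw $X_1,\dots,X_n$ uniform on $G$ and $B_1,\dots,B_n$ Bernoulli with parameter $p$, all independent. Set $Y_i^S=LB_i$ if $X_i\in S$, and $Y_i^S=-LB_i$ otherwise. Then $D_n^S=(X_i,Y_i^S)_{1\leq i\leq n}$ has distribution $P_S^n$. Take any predictor $\hat F_n$, denote by $\hat F_n^S$ its output on $D_n^S$, and let
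\[
\ell(S,x)=\|\hat F^S_{n,x}-F^S_x\|_{L^2}^2 .
\]

Fix $x\in G$ and let $S'=S\triangle\{x\}$. The samples $D_n^S$ and $D_n^{S'}$ differ only if $X_i=x$ and $B_i=1$ for some $i$. By the union bound, this has probability at most $np/m^d=1/2$. When the samples agree, so do the predictions, and then $a^2+b^2\geq(a-b)^2/2$ and~\eqref{eq:distance} give
\[
\ell(S,x)+\ell(S',x)\geq\tfrac12\|F^S_x-F^{S'}_x\|_{L^2}^2=Mp .
\]
Hence $\bbE[\ell(S,x)]+\bbE[\ell(S',x)]\geq Mp/2$. The pairs $\{S,S'\}$ partition the subsets of $G$, so the average of $\bbE[\ell(S,x)]$ over all $S$ is at least $Mp/4$.

By~\eqref{eq:excess}, $\cE_{P_S}(\hat F_n)$ is the average of $\bbE[\ell(S,x)]$ over $x\in G$. Exchanging the two averages, we find a set $S$ such that
\[
\cE_{P_S}(\hat F_n)\geq\frac{Mp}{4}=\frac M8\,\frac{m^d}{n}.\qedhere
\]
\end{proof}

\begin{remark}\label{rk:uniform}
The same rate is obtained with $X$ uniform on $[0,1]^d$. Take $u_S(x)=\min\{1,2m\operatorname{dist}(x,S)\}$, so that \textit{iii)} holds when $4^hMm^{2h+d}\leq C^2n$. On the cell with center $c$, this function depends on $S$ only through whether $c\in S$. With further independent variables $U_i$ uniform on $(0,1)$, set $Y_i^S=-LB_i$ if $U_i\leq u_S(X_i)$, and $Y_i^S=LB_i$ otherwise. Replacing $S$ by $S\triangle\{c\}$ alters the sample only if $X_i\in Q(c)$ and $B_i=1$ for some $i$, which again has probability at most $1/2$. It changes $u_S$ by at least $1/2$ on the ball of radius $1/(4m)$ around $c$. These balls have total volume $4^{-d}V_d$, where $V_d$ is the volume of the unit ball. The pairing argument therefore gives the lower bound $4^{-d-1}V_d\,Mm^d/(8n)$.
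\end{remark}

\end{document}
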